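# When Is Generalized Low-Rank Approximation Independent of the Norm? A Sharp Threshold at 9/4

Claude

*Autonomous unpublished manuscript*

## Abstract

The truncated singular value decomposition is a best rank $k$ approximation in every unitarily invariant norm at once. For the generalized problem $\min_{\operatorname{rank}X\le k}\|A-BXC\|$, such a *universal* solution exists under a block diagonality assumption of Yu and Schuurmans, but not in general. We ask which instances have one. Suppose the $k$-th singular value of the least squares fit is at least $9/4$ times the spectral norm of its residual. We prove that a universal solution then exists if and only if finitely many explicit matrix products vanish. For every smaller constant this criterion fails, and deciding existence is coNP-hard. When $C=I$, the same transition occurs at $\sqrt3$. These constants are also the sharp thresholds above which a local minimizer of the trace norm loss must be global.

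## 1 Introduction

Fitting a low dimensional subspace to data requires a measure of error. In principal component analysis the choice matters remarkably little, because the truncated singular value decomposition (SVD) is optimal for all unitarily invariant norms (Eckart and Young, 1936; Mirsky, 1960).

Often, however, the fit must be built from prescribed regressors or dictionary elements. This leads to

$$\min_{X:\ \operatorname{rank}X\le k}\|A-BXC\|.\tag{1}$$

Problem (1) has a closed-form solution in the Frobenius norm (Sondermann, 1986; Friedland and Torokhti, 2007). Motivated by subspace clustering, Yu and Schuurmans (2011) showed that this solution is optimal in all unitarily invariant norms when $A$ is block diagonal relative to $B$ and $C$. They also showed that this assumption cannot simply be dropped.

Later work treated the spectral norm (Sou and Rantzer, 2012; Kacham and Woodruff, 2021) and gave further instances where the minimizer depends on the norm (Wang, Li and Lim, 2026). Noferini and Poloni (2026) characterize common minimizers for general nearness problems, with further criteria when the target set is affine or unitarily invariant. The target set of (1) is in general neither. We know of no earlier finite test for whether (1) has a common minimizer, and of no study of the complexity of this question.

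In Section 2 we give such a test and determine the signal-to-residual ratio at which it becomes valid. Its necessity is a routine first-order argument. The substance is its sufficiency, since the problem is nonconvex. We then show that below this ratio no polynomial-time test can replace it unless P = NP. In Section 3 we specialize the results to subspace clustering with a dictionary.

**Notations:** Matrices are over $\mathbb F=\mathbb R$ or $\mathbb C$. We write $A^*$ for the adjoint, $A^\dagger$ for the pseudo-inverse, $\sigma_i(A)$ for the $i$-th largest singular value, and $A_{(k)}$ for an SVD truncated to $k$ terms. The spectral, trace and Frobenius norms are $\|\cdot\|_{\rm sp}$, $\|\cdot\|_{\rm tr}$ and $\|\cdot\|_{\rm F}$. The Ky Fan norm $\|\cdot\|_{(\ell)}$ is the sum of the $\ell$ largest singular values.

The proofs of the new theorems and propositions are in the appendix.

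## 2 Main Results

Let $P_B:=BB^\dagger$, $P_C:=C^\dagger C$ and $\hat A:=P_BAP_C$. Call $Y$ *feasible* if $Y=P_BYP_C$ and $\operatorname{rank}Y\le k$. These are exactly the products $BXC$ in (1). Call $X$, or $BXC$, *universal* if it solves (1) for every unitarily invariant norm.

Except in Remark 2, we assume $1\le k\le\operatorname{rank}\hat A$. Fix a truncation and put

$$S:=\hat A_{(k)},\qquad E:=A-S,\qquad X^\star:=B^\dagger SC^\dagger .$$

The following is known.

**Theorem 1.** *(a) (Sondermann; Friedland and Torokhti.) The feasible minimizers of $\|A-Y\|_{\rm F}$ are exactly the truncations $\hat A_{(k)}$.*

*(b) (Yu and Schuurmans.) $X^\star$ is universal under the Simultaneous Block assumption (SB): $P_BA(I-P_C)=0$ and $(I-P_B)AP_C=0$.*

We replace SB by a weaker condition.

**Simultaneous Moment Assumption (SM):** For $0\le j<\operatorname{rank}E$,

$$S^*E(E^*E)^jP_C=0\quad\text{and}\quad P_BE(E^*E)^jS^*=0 .$$

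Write $E=\sum_t tW_t$, where $t$ runs over the distinct positive singular values and $W_t$ is the corresponding partial isometry. Then $E(E^*E)^j=\sum_t t^{2j+1}W_t$. Since Vandermonde matrices are invertible, SM is equivalent to

$$S^*W_tP_C=0\quad\text{and}\quad P_BW_tS^*=0\qquad\text{for all }t.\tag{2}$$

In particular, SM implies the same identities for all $j\ge0$.

**Proposition 1.** *If $X$ is universal, then $BXC$ is a truncation $\hat A_{(k)}$ that satisfies SM.*

The converse depends on three numbers, each at most $\|E\|_{\rm sp}$:

$$\alpha:=\max\{t:S^*W_t\ne0\},\quad \beta:=\max\{t:W_tS^*\ne0\},\quad \mu:=\max\{t:P_BW_tP_C\ne0\}.$$

An empty maximum is $0$. Put $\gamma:=(\alpha+\beta)/2$ and $\tau(\gamma,0):=0$. For $\mu>0$ put

$$\tau(\gamma,\mu):=\begin{cases}\sqrt{\mu^2+4\gamma\mu},&\gamma\le 3\mu/4,\\ \gamma+5\mu/4,&\gamma\ge 3\mu/4.\end{cases}$$

**Theorem 2.** *If SM holds and $\sigma_k(\hat A)\ge\tau(\gamma,\mu)$, then $X^\star$ is universal.*

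Example 1 will show that $\tau$ cannot be lowered. The proof reduces all dimensions and all norms to one inequality for $3\times3$ matrices.

**Proposition 2.** *Let $\alpha,\beta\ge0$, $\mu>0$, $\gamma=(\alpha+\beta)/2$ and $s\ge\tau(\gamma,\mu)$. If real numbers $x,y,z,w$ satisfy $xy=(s-z)(\mu-w)$, then*

$$\left\|\begin{pmatrix}\alpha&x&z\\0&w&y\\0&0&\beta\end{pmatrix}\right\|_{\rm tr}\ge\alpha+\mu+\beta .$$

**Remark 1.** Under SB, $E$ is the orthogonal direct sum of $\hat A-S$ and $A-\hat A$. Hence SM holds, $\gamma=0$, and $\tau=\mu=\sigma_{k+1}(\hat A)\le\sigma_k(\hat A)$. So Theorem 2 contains Theorem 1(b).

**Corollary 1.** *Suppose $\sigma_k(\hat A)\ge\frac94\|E\|_{\rm sp}$. Then (1) has a universal solution if and only if SM holds, in which case $X^\star$ is one. If $P_C=I$, the constant $9/4$ may be replaced by $\sqrt3$.*

**Proof:** The truncation is unique, since $\sigma_{k+1}(\hat A)=\|P_BEP_C\|_{\rm sp}<\sigma_k(\hat A)$. Necessity is therefore Proposition 1. For sufficiency, note that $\tau$ is nondecreasing in each argument and $\tau(e,e)=9e/4$. If $P_C=I$, then (2) forces $\alpha=0$, and $\tau(e/2,e)=\sqrt3\,e$. ∎

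**Example 1.** Let $\gamma>0$, $s>\mu>0$, $k=1$, $B=C=\operatorname{diag}(1,1,0)$ and

$$A=\begin{pmatrix}s&0&\gamma\\0&\mu&0\\ \gamma&0&0\end{pmatrix}.\tag{3}$$

Here $S=\operatorname{diag}(s,0,0)$ and $E$ is antidiagonal. Thus SB fails, while SM holds with the parameters $\gamma,\mu$ as named. For $s\ge\tau(\gamma,\mu)$, the closed form is universal.

For $s<\tau(\gamma,\mu)$ there is no universal solution, because $\|E\|_{\rm tr}=2\gamma+\mu$ can be beaten.

- If $s^2<\mu^2+4\gamma\mu$, then $Y=\operatorname{diag}(0,\mu,0)$ has trace norm error $\sqrt{s^2+4\gamma^2}<2\gamma+\mu$.
- Otherwise $\gamma>3\mu/4$ and $2\mu<s<\gamma+5\mu/4$. Take $Y=aa^*$ with $a=(\sqrt{s-2\mu},\sqrt\mu,0)^*$. Its error is $2\sqrt{\gamma^2+\mu(s-\mu)}<2\gamma+\mu$.

For $\gamma=\mu=1$, the transition is at $s=9/4$.

**Example 2.** Set $\gamma=\mu=1$ in (3), delete the last column, and let $C=I$. Then SM holds, $\|E\|_{\rm sp}=1$ and $\|E\|_{\rm tr}=2$. Fitting the second row instead of the first gives error $\sqrt{s^2+1}$. So there is no universal solution for $1<s<\sqrt3$.

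**Remark 2.** The case $k>\operatorname{rank}\hat A$ is a convex question, and we claim no novelty for it. With $E=A-\hat A$, a universal solution exists if and only if $P_BW_tP_C=0$ for all $t$. Necessity follows as in Proposition 1, using rank one perturbations of $\hat A$. Conversely, for each $\theta\ge0$ the matrix $\sum_{t>\theta}W_t$ is a subgradient of $\sum_i(\sigma_i-\theta)_+$ at $E$, and is orthogonal to all feasible matrices. Now use $\|\cdot\|_{(\ell)}=\min_{\theta\ge0}[\ell\theta+\sum_i(\sigma_i-\theta)_+]$ and Lemma 1 in the appendix.

**Remark 3.** SM is still restrictive. If $P_B\ne I$ and $k<\min(\operatorname{rank}B,\operatorname{rank}C)$, then almost no $A$ admits a universal solution. Indeed, fix $\hat A$ with $\sigma_k>\sigma_{k+1}>0$ and right singular vectors $v_i$. The matrix $P_BEE^*ES^*$ is a polynomial in the real coordinates of $A-\hat A$. It is nonzero at $A-\hat A=u(v_1+v_{k+1})^*$ when $u\ne0$ and $P_Bu=0$, so its zero set is null.

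Nevertheless, Corollary 1 has a consequence for data with no special structure.

**Theorem 3.** *Let $Y$ have rank $k$ and be a local minimizer of $\|A-Y\|_{\rm tr}$ over feasible matrices. If*

$$\sigma_k(Y)\ge\tfrac94\|A-Y\|_{\rm sp},$$

*then $Y$ is a global minimizer. If $P_C=I$, the constant may be replaced by $\sqrt3$. Both constants are best possible.*

Above the threshold, Corollary 1 decides in polynomial time whether a given rational $X^\star$ is universal. One might hope that a more elaborate test works just below it. Our last theorem rules this out unless P = NP.

**Theorem 4.** *Fix $c<9/4$. Deciding whether a rational instance of (1) has a universal solution is coNP-hard. This holds even if the truncation is unique, $X^\star$ is rational and given, SM holds, and $\sigma_k(\hat A)\ge c\|E\|_{\rm sp}$. For every fixed $c<\sqrt3$, the same holds with $C=I$.*

The theorem concerns exact optimality and asserts no hardness of approximation. Its proof uses the theorem of Motzkin and Straus (1965) to encode cliques in a sum of squared quadratic forms, an idea we take from Nesterov (2003). See Shu (2026) for a related hardness result for the unbalanced Procrustes problem.

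## 3 Subspace Clustering

In this section $X$ is a data matrix and $D$ is a dictionary. Low rank representation methods build an affinity matrix from coefficients $Z$, obtained for instance from

$$\min_{Z:\ \operatorname{rank}Z\le k}\|X-DZ\|.\tag{4}$$

For $D=X$, Yu and Schuurmans showed that the projection onto the top $k$ right singular vectors of $X$, a truncated shape interaction matrix, is optimal in every unitarily invariant norm. A smaller dictionary, such as a set of landmark points, usually does not span noisy data. In that case split $X$ into a fitted part, a discarded part and an unreachable part:

$$S=(DD^\dagger X)_{(k)},\qquad T=DD^\dagger X-S,\qquad R=X-DD^\dagger X.$$

**Corollary 2.** *Suppose $\operatorname{rank}S=k$ and $\sigma_k(S)\ge\sqrt3\,\|T+R\|_{\rm sp}$. Then (4) has a universal solution if and only if $T(R^*R)^jS^*=0$ for all $j\ge0$. In that case $D^\dagger S$ is one.*

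**Proof:** Here $S^*E=0$, $DD^\dagger E=T$ and $E^*E=T^*T+R^*R$. So SM says that $T(T^*T+R^*R)^jS^*=0$ for all $j$. By induction on $j$, this is the stated condition. Apply Corollary 1. ∎

Thus, above the threshold, the choice of norm matters precisely when the unreachable part links the fitted directions to the discarded ones. By Remark 3 this is typical. If one then chooses the trace norm and solves (4) by local search, Theorem 3 certifies a local minimizer $DZ$ of rank $k$ as global whenever $\sigma_k(DZ)\ge\sqrt3\,\|X-DZ\|_{\rm sp}$.

## 4 Conclusion

We have characterized when the generalized Eckart-Young problem has one solution for all unitarily invariant norms, provided the fit exceeds the residual by a factor of $9/4$, or $\sqrt3$ for one-sided problems. At the same constants, first-order conditions become sufficient for universality, trace norm local minima become global, and recognizing a universal solution passes from coNP-hard to polynomial time.

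# Appendix: Proofs of the Main Results

## A Preliminaries

We use two standard facts (Bhatia, 1997, Chapter IV).

**Lemma 1 (Ky Fan).** *$\|M\|\le\|N\|$ for all unitarily invariant norms if and only if $\|M\|_{(\ell)}\le\|N\|_{(\ell)}$ for all $\ell$.*

**Lemma 2 (pinching).** *Passing to a submatrix in orthonormal bases does not increase any Ky Fan norm. The trace norm of a block matrix is at least the sum of the trace norms of its diagonal blocks.*

For $a,b\ge0$, computing $\sigma_1^2+\sigma_2^2+2\sigma_1\sigma_2$ gives

$$\left\|\begin{pmatrix}a&z\\0&b\end{pmatrix}\right\|_{\rm tr}=\sqrt{(a+b)^2+|z|^2}.\tag{5}$$

We will work with block matrices

$$M=\begin{pmatrix}E_1&0&G\\0&E_2&0\\0&0&E_3\end{pmatrix},\tag{6}$$

where $E_2$ is $r\times r$ and empty blocks are allowed. Call $N$ *admissible* for $M$ if

- $N-M$ vanishes in the first block column and the last block row, and
- $\zeta^*(N-M)=0$ for all $\zeta$ in some $r$-dimensional subspace $\mathcal Z\subseteq\operatorname{range}(G)\oplus\mathbb F^r\oplus0$.

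**Lemma 3.** *Let $\ell=\operatorname{rank}E_1+r+\operatorname{rank}E_3$. For every admissible $N$ there is an admissible $N'$ with $\|N'\|_{\rm tr}\le\|N\|_{(\ell)}$.*

**Proof:** Let $\Pi_1$ be the orthogonal projection onto the row space of $E_1$. Take the rows of $(0,0,E_3)$ and the rows $\zeta^*M$ for $\zeta\in\mathcal Z$, and restrict them to the last two block columns. Let $\Pi_2$ be the orthogonal projection onto their span.

Right multiplication by $\Pi=\operatorname{diag}(\Pi_1,\Pi_2)$ fixes the first block column of $N$, its last block row, and each $\zeta^*N=\zeta^*M$. So $N'=N\Pi$ is admissible. Since $\operatorname{rank}\Pi\le\ell$, we get $\|N'\|_{\rm tr}=\|N'\|_{(\ell)}\le\|N\|_{(\ell)}$. ∎

## B Proofs

### Proof of Proposition 1

By Theorem 1(a), $BXC$ is a truncation $S$. For arbitrary $K$ and real $\epsilon$, the matrices $S+\epsilon SKP_C$ and $S+\epsilon P_BKS$ are feasible. The function $N\mapsto\operatorname{tr}(N^*N)^{j+1}$ is a power of a Schatten norm, and its gradient at $E$ is $(2j+2)E(E^*E)^j$. This gradient must be orthogonal to every $SKP_C$ and every $P_BKS$, which is SM. ∎

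### Proof of Proposition 2

Since $(\gamma+5\mu/4)^2-(\mu^2+4\gamma\mu)=(\gamma-3\mu/4)^2$, we always have

$$s\ge\mu,\qquad R:=\sqrt{s^2+4\gamma^2}\ge2\gamma+\mu.$$

*Step 1: Symmetrization.* Three cases are immediate.

- If $w\ge\mu$, the trace gives the bound.
- If $z\ge s$, apply (5) to the four corner entries.
- If $\gamma=0$, note that $\begin{pmatrix}z&x\\y&w\end{pmatrix}$ differs from $\operatorname{diag}(s,\mu)$ by a singular matrix, so its spectral norm is at least $\mu$.

So assume $w<\mu$, $z<s$ and $\gamma>0$. Then $xy>0$.

Conjugation by $\operatorname{diag}(1,-1,1)$ negates $x$ and $y$, so we may take both positive. Average the matrix with its reflection in the antidiagonal. This replaces $\alpha,\beta$ by $\gamma$, and $x,y$ by $(x+y)/2$. A convex combination of the result with its conjugate by $\operatorname{diag}(1,-1,1)$ then lowers $(x+y)/2$ to $\xi=\sqrt{xy}$. By convexity, neither step increases the norm. After reversing the columns, it remains to bound $\nu=\|T\|_{\rm tr}$ for

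$$T=\begin{pmatrix}z&\xi&\gamma\\ \xi&w&0\\ \gamma&0&0\end{pmatrix},\qquad\xi^2=(s-z)(\mu-w).$$

*Step 2: An identity.* The corner submatrix is indefinite, so $T$ has a positive and a negative eigenvalue. Also $\det T=-\gamma^2w$. Let $e_1=\operatorname{tr}T$.

- If $w\ge0$, let $\lambda$ be the only negative eigenvalue. Then $\nu=e_1-2\lambda$.
- If $w<0$, let $\lambda$ be the only positive eigenvalue. Then $\nu=2\lambda-e_1$.

Computing the sum of the principal $2\times2$ minors from the eigenvalues and from the entries gives

$$\lambda(e_1-\lambda)-\gamma^2w/\lambda=\mu e_1+(s-\mu)w-s\mu-\gamma^2 .$$

With $D:=\gamma^2+\mu(s-\mu)>0$, this rearranges to

$$(\lambda-\mu)(2\lambda-e_1)=(\lambda-\mu)^2+D-w\,(\gamma^2/\lambda+s-\mu).$$

Put $d=|\lambda-\mu|$ and $f(d)=d+D/d$. If $w<0$, the right side exceeds $d^2+D$, so $\lambda>\mu$ and $\nu\ge f(d)$. If $0\le w<\mu$, the identity reads

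$$\nu=\Big(1-\frac w\mu\Big)f(d)+\frac w\mu\Big(\mu+|\lambda|+\frac{\gamma^2}{|\lambda|}\Big),$$

and the last bracket is at least $\mu+2\gamma$. In both cases it suffices to show $f(d)\ge2\gamma+\mu$.

*Step 3: The two branches.* If $s\ge\gamma+5\mu/4$, then $D\ge(\gamma+\mu/2)^2$, and so $f(d)\ge2\sqrt D\ge2\gamma+\mu$.

Otherwise $s\ge\tau$ forces $\gamma<3\mu/4$, and hence $s<2\mu$. The matrix (3) has extreme eigenvalues $(s\pm R)/2$, and subtracting $T$ from it leaves a positive semidefinite matrix. Therefore either

$$d\le d_1:=\tfrac{s+R}2-\mu\quad(\text{if }w<0)\qquad\text{or}\qquad d\ge d_2:=\mu-\tfrac{s-R}2\quad(\text{if }w\ge0).$$

We have $d_1+d_2=R$, $d_1d_2=D$ and $d_2-d_1=2\mu-s>0$. Thus $f(d)-R=(d-d_1)(d-d_2)/d\ge0$. ∎

### Proof of Theorem 2

We first lift Proposition 2 to block matrices.

**Lemma 4.** *In (6), suppose that*

- *$\|E_2\|_{\rm sp}\le\mu$, and every nonzero singular value of $G$ is at least $\tau(\frac{\alpha+\beta}2,\mu)$;*
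- *$\operatorname{range}(G)$ is orthogonal to the left singular vectors of $E_1$ with singular value above $\alpha$;*
- *$\operatorname{range}(G^*)$ is orthogonal to the right singular vectors of $E_3$ with singular value above $\beta$.*

*Then $\|N\|_{\rm tr}\ge\sum_{i=1}^3\|E_i\|_{\rm tr}$ for every admissible $N$.*

**Proof:** If $\mu=0$ or $r=0$, use Lemma 2. Otherwise, in both $M$ and $N$, replace $E_1$ by $(E_1E_1^*)^{1/2}$ and then $E_3$ by $(E_3^*E_3)^{1/2}$. The first change preserves $NN^*$ and the second preserves $N^*N$. Multiply the middle block column by a unitary so that $E_2\succeq0$. All $E_i$ are now square and positive semidefinite, and $N$ is still admissible.

Next, in both matrices, raise the eigenvalues of $E_1$ that are below $\alpha$ to $\alpha$. Do the same for $E_2$ with $\mu$ and for $E_3$ with $\beta$. The right side of the desired inequality grows by the trace of the added positive semidefinite matrix, and the left side grows by at most that much. So we may assume that $E_2=\mu I$, that $E_1=\alpha I$ on $\operatorname{range}(G)$, and that $E_3=\beta I$ on $\operatorname{range}(G^*)$.

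Take an orthonormal basis matrix of $\mathcal Z$ and an SVD of its middle block. This gives an orthonormal basis $(a_iu_i,b_iw_i,0)$, $i\le r$, of $\mathcal Z$ with $a_i,b_i\ge0$. The $w_i$ form an orthonormal basis of $\mathbb F^r$, and the $u_i$ with $a_i>0$ are orthonormal in $\operatorname{range}(G)$. Let $G=U\Sigma V^*$ be a thin SVD, and set $v_i=VU^*u_i$ when $a_i>0$. These vectors are orthonormal in $\operatorname{range}(G^*)$, and $s_i:=u_i^*Gv_i\ge\tau$.

For $a_i>0$, compress on both sides to the span of $(u_i,0,0)$, $(0,w_i,0)$ and $(0,0,v_i)$. The compressions of $M$ and $N$ have the forms

$$\begin{pmatrix}\alpha&0&s_i\\0&\mu&0\\0&0&\beta\end{pmatrix},\qquad\begin{pmatrix}\alpha&x&z\\0&w&y\\0&0&\beta\end{pmatrix}.$$

Their difference has the real left null vector $(a_i,b_i,0)$. Taking entrywise real parts keeps this property and does not increase the trace norm. The null vector forces $xy=(s_i-z)(\mu-w)$. By Proposition 2, this compression of $N$ has trace norm at least $\alpha+\mu+\beta$, the trace of the compression of $M$.

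These three-dimensional spaces are mutually orthogonal. Their joint complement has an orthonormal basis consisting of vectors in the first block, vectors in the third block, and the $(0,w_i,0)$ with $a_i=0$. On each of these the diagonal entry of $N-M$ is zero. Lemma 2 now gives $\|N\|_{\rm tr}\ge\operatorname{tr}M=\sum_i\|E_i\|_{\rm tr}$. ∎

We return to the theorem.

*Step 1: An adapted SVD.* We claim that $E=\sum_i\sigma_iu_iv_i^*$, with $\sigma_1\ge\sigma_2\ge\dots>0$, where each term is assigned one of three types:

1. $P_Cv_i=0$;
2. $S^*u_i=0$, $Sv_i=0$ and $\sigma_i\le\mu$;
3. $P_Bu_i=0$.

It suffices to split each $\operatorname{range}(W_t^*)$ into orthogonal subspaces of right singular vectors $v$, and to put $u=W_tv$.

If $t\le\mu$, assign $\operatorname{range}(W_t^*S)$ to type 1 and $\operatorname{range}(W_t^*W_tS^*)$ to type 3. By (2) they have the required properties, and they are orthogonal because $SW_t^*S=SP_CW_t^*S=0$. Their joint complement has type 2.

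If $t>\mu$, then $P_BW_tP_C=0$. So $\operatorname{range}(W_t^*W_tP_C)$ has type 3, and its complement has type 1.

*Step 2: Compression.* Fix $\ell\le\operatorname{rank}E$ and a feasible $Y$. Define three left and three right subspaces.

- $\mathcal L_1$ is the orthogonal complement of all $u_i$ of types 2 and 3. For $j=2,3$, $\mathcal L_j$ is spanned by the $u_i$ of type $j$ with $i\le\ell$.
- $\mathcal R_3$ is the orthogonal complement of all $v_i$ of types 1 and 2. For $j=1,2$, $\mathcal R_j$ is spanned by the $v_i$ of type $j$ with $i\le\ell$.

Let $M$ and $N$ be the compressions of $A$ and $A-Y$ to rows $\mathcal L_1\oplus\mathcal L_2\oplus\mathcal L_3$ and columns $\mathcal R_1\oplus\mathcal R_2\oplus\mathcal R_3$. All terms of $E$ with $i>\ell$ disappear. Since $\operatorname{range}(S)\subseteq\mathcal L_1$ and $\operatorname{range}(S^*)\subseteq\mathcal R_3$, the matrix $M$ has the form (6). Here $G$ represents $S$, and $E_j$ collects the terms of type $j$ with $i\le\ell$. The hypotheses of Lemma 4 follow from the definitions of $\alpha,\beta,\mu$ and from $\sigma_k(S)\ge\tau$.

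Since $Y=P_BYP_C$, the difference $N-M$ vanishes in the first block column and the last block row. Its rank is at most $k$, while $\operatorname{range}(S)\oplus\mathcal L_2$ has dimension $k+r$, where $r=\dim\mathcal L_2$. So $N$ is admissible. Lemmas 2, 3 and 4 give

$$\|A-Y\|_{(\ell)}\ge\|N\|_{(\ell)}\ge\|N'\|_{\rm tr}\ge\sum_j\|E_j\|_{\rm tr}=\|E\|_{(\ell)}.$$

Larger $\ell$ follow from $\ell=\operatorname{rank}E$. Lemma 1 finishes the proof. ∎

### Proof of Theorem 3

In this proof let $E=A-Y$ and $e=\|E\|_{\rm sp}$. We may assume $e>0$. The curves $(I+\epsilon P_BK_1)Y(I+\epsilon K_2P_C)$ are feasible, and their tangents fill the linear space $\mathcal T=\{P_BK_1Y+YK_2P_C\}$. The trace norm is Lipschitz and convex, so local optimality implies that $E$ minimizes it over $E+\mathcal T$. Hence it has a subgradient $H$ at $E$ orthogonal to $\mathcal T$:

$$\|H\|_{\rm sp}\le1,\quad \operatorname{Re}\operatorname{tr}(H^*E)=\|E\|_{\rm tr},\quad Y^*HP_C=0,\quad P_BHY^*=0 .$$

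Append the rows $(I-H^*H)^{1/2}$ to $H$, and append zero rows to $A,B,Y,E$. These relations persist, and now $H^*H=I$. The first two force $H$ to map each right singular vector of $E$ with positive singular value to its left partner. Thus $E=H(E^*E)^{1/2}$, and

$$\|eH-E\|_{\rm tr}=\|eH\|_{\rm tr}-\|E\|_{\rm tr}.$$

Consider the instance $A'=Y+eH$. The matrix $eP_BHP_C$ has row and column spaces orthogonal to those of $Y$, and spectral norm below $\sigma_k(Y)$. So $Y=(P_BA'P_C)_{(k)}$. The residual $eH$ satisfies SM, since all its moments are multiples of $H$. By Corollary 1, every feasible $Y'$ satisfies

$$\|A-Y'\|_{\rm tr}\ge\|A'-Y'\|_{\rm tr}-\|eH-E\|_{\rm tr}\ge\|eH\|_{\rm tr}-\|eH-E\|_{\rm tr}=\|E\|_{\rm tr}.$$

For sharpness, take Examples 1 and 2 with $\gamma=\mu=1$. There $E^*E=I$, and expanding the square root gives

$$\|E+\Delta\|_{\rm tr}=\|E\|_{\rm tr}+\operatorname{Re}\operatorname{tr}(E^*\Delta)+\tfrac12\|\Delta\|_{\rm F}^2-\tfrac18\|E^*\Delta+\Delta^*E\|_{\rm F}^2+O(\|\Delta\|^3).$$

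Feasible matrices near $S$ give perturbations $\Delta$ supported on the leading block $\begin{pmatrix}z&x\\y&-xy/(s-z)\end{pmatrix}$. To second order, the change in the norm in the two examples is

$$\tfrac14(|x|^2+|y|^2+|z|^2)-\tfrac1s\operatorname{Re}(xy)\qquad\text{and}\qquad\tfrac12(|x|^2+|z|^2)+\tfrac14|y|^2-\tfrac1s\operatorname{Re}(xy).$$

So $S$ is a strict local minimizer that is not global for $2<s<9/4$ and for $\sqrt2<s<\sqrt3$, respectively. ∎

### Proof of Theorem 4

Let $(p,s)=(1,9/4)$ for the first claim and $(p,s)=(0,\sqrt3)$ for the second. We may assume $1<c<s$. We use instances with $k=n$ and

$$A=\begin{pmatrix}pI_n&0&G\\0&1&0\\0&0&Q\end{pmatrix},\qquad G=(G_0,\dots,G_J),\qquad Q=\operatorname{diag}(q_0I,\dots,q_JI),$$

where $q_i=1-i/(2J)$. The matrix $B$ projects onto the first two block rows, and $C$ projects onto the last two block columns. For $p=0$, deleting the zero first block column gives an equivalent instance with $C=I$.

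Put $K_i=G_iG_i^*$. We will arrange that $K_0\succeq c^2I$. Then the truncation $S$ is unique, consists of the block $G$ alone, and has $\sigma_k(S)\ge c$. The residual $E=\operatorname{diag}(pI,1,Q)$ has spectral norm $1$ and satisfies SM. A matrix with $n+1$ rows has rank at most $n$ exactly when its rows are dependent. So the residuals of feasible matrices are exactly the matrices admissible for $A$, with $r=1$.

*Step 1: The trace norm decides universality.* Suppose $S$ is optimal in the trace norm. Let $N$ be admissible and $\ell\le\operatorname{rank}E$. Select $\ell$ largest diagonal entries of $E$, including the middle one. Set the unselected entries to zero in $A$ and $N$, obtaining $A_1$ and $N_1$. Each such entry is alone in its row or its column of $N$, so $\|N_1\|_{(\ell)}\le\|N\|_{(\ell)}$.

Since $N_1$ is admissible for $A_1$, Lemma 3 gives $N'$ admissible for $A_1$ with $\|N'\|_{\rm tr}\le\|N\|_{(\ell)}$. Then $N'+A-A_1$ is admissible for $A$. Hence

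$$\|E\|_{\rm tr}\le\|N'\|_{\rm tr}+\|A-A_1\|_{\rm tr}\le\|N\|_{(\ell)}+\|E\|_{\rm tr}-\|E\|_{(\ell)}.$$

By Lemma 1, $S$ is universal. So a universal solution exists if and only if $S$ is optimal in the trace norm.

*Step 2: A formula for the optimum.* Write the left null vector of $N-A$ as $(\sqrt v\,z,\sqrt{1-v},0)$, with $z\in\mathbb F^n$ a unit vector and $v\in[0,1]$. We minimize $\|N\|_{\rm tr}$ for fixed $z$ and $v$.

By Lemma 2, the directions orthogonal to $z$ in the first block contribute at least $p(n-1)$. Equality holds when the free entries of those rows are zero. After a rotation of two rows, what remains is

$$\begin{pmatrix}p\sqrt{1-v}&*&*\\ p\sqrt v&\sqrt{1-v}&\sqrt v\,z^*G\\0&0&Q\end{pmatrix},$$

with the starred entries free. By duality, its least trace norm is its largest real inner product with a contraction whose first row is $(h,0,0)$. We may take $h\in[0,1]$. The remaining rows of such a contraction are exactly the matrices $H'\operatorname{diag}(\sqrt{1-h^2},1,I)$ with $\|H'\|_{\rm sp}\le1$. So the minimum is

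$$\max_{0\le h\le1}\left[ph\sqrt{1-v}+\left\|\begin{pmatrix}p\sqrt{v(1-h^2)}&\sqrt{1-v}&\sqrt v\,z^*G\\0&0&Q\end{pmatrix}\right\|_{\rm tr}\right].$$

The identity $\int_0^\infty\log(1+a^2/y^2)\,dy=\pi a$, for $a\ge0$, gives

$$\|N\|_{\rm tr}=\frac1\pi\int_0^\infty\log\det(I+N^*N/y^2)\,dy.$$

Define

$$\varphi_i(y)=\frac{1+y^2}{q_i^2+y^2}\in[1,4],\qquad g_z=\sum_{i=0}^J(z^*K_iz)\varphi_i-s^2 .$$

By the determinant formula for a rank one update, the minimum above equals $\operatorname{tr}Q+\Phi(v;g_z)$, where

$$\Phi(v;g)=\max_{0\le h\le1}\left[ph\sqrt{1-v}+\frac1\pi\int_0^\infty\log\Big(1+\frac{\rho^2}{y^2}+v\,\frac{s^2+g(y)}{1+y^2}\Big)dy\right]$$

and $\rho=\sqrt{1-v+p^2v(1-h^2)}$. Since $\|E\|_{\rm tr}=pn+1+\operatorname{tr}Q$, a universal solution exists if and only if

$$\Phi(v;g)\ge p+1\quad\text{for all }v\in[0,1]\tag{7}$$

holds for every $g=g_z$.

*Step 3: Expansion of (7) near $g=0$.* Let $g$ be any bounded continuous real function on $(0,\infty)$ with supremum norm $\|g\|\le1/2$. By (5), the integral term in $\Phi$ equals

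$$\sqrt{(1+\rho)^2+s^2v}-1+\frac1\pi\int_0^\infty\log(1+wg)\,dy,\qquad w=\frac{vy^2}{(y^2+\rho^2)(1+y^2)+s^2vy^2}.$$

Note that $0\le w\le v/(1+y^2)$. Take the base point $(v,\rho)=(\frac45,\frac45)$ if $p=1$, and $(1,0)$ if $p=0$. At this point define

$$L_0(g)=\frac1\pi\int_0^\infty wg\,dy,\qquad\langle g,g'\rangle=\frac1\pi\int_0^\infty w^2gg'\,dy .$$

For $p=1$, define $L_1,L_2$ like $L_0$, with $\partial_vw,\partial_\rho w$ in place of $w$. For $p=0$, set $L_1=L_2=0$.

**Claim.** *There are an absolute constant $\eta>0$ and a fixed rational quadratic form $\Gamma$ such that, for $\|g\|\le\eta$, condition (7) is equivalent to $\Psi(g)\ge0$, where $\Psi$ is a function satisfying*

$$\Psi(g)=L_0(g)-\tfrac12\langle g,g\rangle+\Gamma(L_1g,L_2g)+O(\|g\|^3)\tag{8}$$

*with an absolute implied constant.*

For $p=0$, the function $\Phi$ is concave in $v$ and $\Phi(0;g)=1$. So we take $\Psi(g)=\Phi(1;g)-1=\frac1\pi\int_0^\infty\log(1+wg)\,dy$ and expand the logarithm.

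For $p=1$ and $v>0$, use $\rho\in[\sqrt{1-v},1]$ in place of $h$. Then $\Phi=\max_\rho F$, where

$$F=F_0+\frac1\pi\int_0^\infty\log(1+wg)\,dy,\qquad F_0=\sqrt{\frac{(1-v)(1-\rho^2)}v}+\sqrt{(1+\rho)^2+\tfrac{81}{16}v}-1 .$$

The original integral shows that $F$ is concave in $\rho^2$, so any critical point in $\rho$ is a global maximizer. At the base point, direct differentiation gives $F_0=2$, $\nabla F_0=0$, and the Hessian in $(v,\rho)$

$$\mathcal H=\begin{pmatrix}-175/192&50/27\\50/27&-1025/486\end{pmatrix},\qquad\det\mathcal H<0 .$$

Near this point, $w$ and each of its derivatives in $(v,\rho)$ are uniformly $O(1/(1+y^2))$. So $F$ is smooth in $(v,\rho,g)$, with the supremum norm on $g$. By the implicit function theorem, $\Phi$ is smooth near $(\frac45;0)$. At that point $\partial_v\Phi=0$ and $\partial_v^2\Phi=\det\mathcal H/\mathcal H_{22}>0$.

Hence there is a fixed open interval $\mathcal I\ni\frac45$ on which, for small $g$, the function $\Phi(\cdot\,;g)$ is strictly convex with an interior minimizer depending smoothly on $g$. Let $\Psi(g)=\min_{\mathcal I}\Phi-2$. This is the critical value of $F-2$ near the base point. For a displacement $d\in\mathbb R^2$ from the base point,

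$$F-2=\tfrac12d^*\mathcal Hd+L_0(g)+d_1L_1(g)+d_2L_2(g)-\tfrac12\langle g,g\rangle+O\big((|d|+\|g\|)^3\big).$$

The critical point is $d=-\mathcal H^{-1}(L_1g,L_2g)^*+O(\|g\|^2)$. This gives (8) with $\Gamma(x)=-\frac12x^*\mathcal H^{-1}x$.

It remains to verify (7) outside $\mathcal I$. First take $g=0$. Put $b=\sqrt{1-v}$ and choose $h=\min(1,3b/2)$. Then $F_0-2$ equals

$$\Delta:=(1+\rho)^2+\tfrac{81}{16}v-(3-bh)^2$$

divided by a bounded positive quantity.

- If $b\ge2/3$, then $\Delta=(1-b)\big(\frac{81}{16}(1+b)-8\big)\ge7v/32$.
- If $b\le2/3$, then $\rho^2=1-\frac94v(1-v)$ and $16\Delta=32\rho-(4+27v)$. Since $(32\rho)^2-(4+27v)^2=63(5v-4)^2$, we have $\Delta>0$ unless $v=4/5$.

By compactness, $\Phi(v;0)\ge2+c_1v$ outside $\mathcal I$, for an absolute constant $c_1>0$. The bound on $w$ gives $|\Phi(v;g)-\Phi(v;0)|\le v\|g\|$. Taking $\eta\le c_1$ small enough proves the Claim.

*Step 4: Encoding a graph.* We are given a graph with $n$ vertices, nonempty edge set $\mathcal E$ and clique number $\omega$, and an integer $2\le\kappa\le n$. Deciding whether $\omega<\kappa$ is coNP-hard.

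For $e=\{a,b\}$, let $H_e$ have entries $1/2$ at $(a,b)$ and $(b,a)$, and zeros elsewhere. The Motzkin-Straus theorem states that the maximum of $\sum_{\{a,b\}\in\mathcal E}x_ax_b$ over the probability simplex is $(1-1/\omega)/2$. Taking $x_a=|z_a|^2$ gives, over either field,

$$\max_{\|z\|=1}\sum_e(z^*H_ez)^2=\tfrac12(1-1/\omega).\tag{9}$$

Let $t$ be the midpoint of the values of (9) for $\omega=\kappa-1$ and $\omega=\kappa$. It is at distance at least $1/(4n^2)$ from each.

Set $J=|\mathcal E|+3$. The numbers $L_j(\varphi_i)$ and $\langle\varphi_i,\varphi_{i'}\rangle$ are rational and computable in polynomial time. Indeed, each integrand is a proper rational function of $y^2$ of bounded degree. Its denominator is a product of factors $y^2+a^2$, where $a$ is some $q_i$, or $2$, or $(27\pm\sqrt{409})/20$. Each integral $\frac1\pi\int_0^\infty(y^2+a^2)^{-j}dy$ is a rational multiple of $a^{1-2j}$. Partial fractions therefore give a value in $\mathbb Q(\sqrt{409})$ that is fixed by conjugation.

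The $\varphi_i$ are linearly independent, and $\varphi_0=1$. For $\psi=\sum_i\psi^{(i)}\varphi_i$, write $|\psi|_1=\sum_i|\psi^{(i)}|$. Rational linear algebra produces the following in polynomial time.

- A function $\psi_0$ with $\psi_0^{(i)}=1$ for $i\ge1$ and $L_0(\psi_0)=0$. It exists because $L_0(\varphi_0)>0$.
- Nonzero, pairwise orthogonal functions $\psi_e$, $e\in\mathcal E$, annihilated by $L_0$, $L_1$, $L_2$ and $\langle\psi_0,\cdot\rangle$. They exist because these are four conditions on a space of dimension $|\mathcal E|+4$.

Normalize the $\psi_e$ approximately by rational factors, and then scale them by a common small factor. This gives a rational $\delta\in(0,1]$ with

$$\delta\le\langle\psi_e,\psi_e\rangle\le\delta\Big(1+\frac1{4n^2}\Big),\qquad\sum_e|\psi_e|_1\le1 .$$

Define the rational number $\theta$ by

$$\theta L_0(\varphi_0)-\tfrac12\langle\psi_0,\psi_0\rangle+\Gamma(L_1\psi_0,L_2\psi_0)=\delta t/2 .$$

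Let $\Lambda=1+|\psi_0|_1+|\theta|$ and $\epsilon=c_2\delta/(n^2\Lambda^3)$, where $c_2>0$ is a small rational constant depending only on $c$. Set

$$K_i=\epsilon\Big(\psi_0^{(i)}I+\sum_e\psi_e^{(i)}H_e\Big)+\mathbf 1_{i=0}\,(s^2+\epsilon^2\theta)I .$$

Then $K_i\succeq\frac\epsilon2I$ for $i\ge1$, and $K_0\succeq(s^2-\epsilon\Lambda)I\succeq c^2I$.

Each $K_i$ has a rational factorization $G_iG_i^*$ of polynomial size. To find it, compute $K_i=LDL^*$ and write each pivot $a/b$ as $ab/b^2$. The binary expansion of $ab$ writes it as a sum of polynomially many integer squares, since each power of two is a sum of at most two squares. Replace each column of $L$ by the corresponding rational multiples of it. This completes a polynomial-time construction of the instance.

For every unit vector $z$,

$$g_z=\epsilon\Big(\psi_0+\sum_e(z^*H_ez)\psi_e\Big)+\epsilon^2\theta,\qquad\|g_z\|\le4\epsilon\Lambda\le\eta .$$

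Substituting in (8) gives

$$\Psi(g_z)=\frac{\epsilon^2}2\Big(\delta t-\sum_e\langle\psi_e,\psi_e\rangle(z^*H_ez)^2\Big)+O(\epsilon^3\Lambda^3).$$

For small $c_2$, the error is less than $\epsilon^2\delta/(16n^2)$ in absolute value.

If $\omega<\kappa$, then (9) and $t\le1/2$ show that the bracket is at least $\delta/(8n^2)$ for every $z$. So $\Psi(g_z)>0$ for every $z$. If $\omega\ge\kappa$, the bracket is at most $-\delta/(4n^2)$ for some $z$, and then $\Psi(g_z)<0$. By Steps 1 to 3, a universal solution exists if and only if $\omega<\kappa$. ∎
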